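\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Proj}{Proj}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Val}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Dynamic Regret for Every Profile of Comparator Diameters and Subgradient Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much an online convex optimization algorithm would gain if it were told, before the first round, the norm of every subgradient and the diameter of the comparator sequence over every time window. These diameters determine the path variation of the comparator, its distribution in time and its effective diameter. We show that the gain is at most a universal constant factor. For a resolution $\eps$, cut time into windows on which the comparator has diameter at most $\eps$, and let $\Pi(\eps)$ be the least possible sum, over the windows, of the root of the summed squared subgradient norms. On every compact convex set, for every norm sequence and every profile of diameters, the minimax dynamic regret of the informed learner is of order $\int_0^D\Pi(\eps)\,d\eps$, where $D$ is the diameter of the set. One deterministic algorithm attains this value against all comparators simultaneously, with no logarithmic factor, no Lipschitz bound and no knowledge of the horizon. As special cases, we obtain the minimax regret under a path variation budget for arbitrary subgradient norms, and under a $p$-variation budget for every $p\geq1$. With unit norms and budgets, the latter is of order $\sqrt T$ for $p<2$, $\sqrt T\log T$ for $p=2$, and $T^{1-1/p}$ for $p>2$.
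\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In online convex optimization, a learner picks a decision $x_t$ from a convex set of diameter $D$, pays a convex loss $f_t(x_t)$ and observes a subgradient $g_t$. In tasks such as tracking or the control of a time-varying system, no fixed decision performs well. The learner is then judged by its \emph{dynamic regret}, its excess loss over a moving comparator $\{x_t^*\}_{t=1}^T$ \cite{Zinkevich}. A guarantee on this regret must depend on how large the subgradients are and on how much the comparator moves.

The classical measures of these two quantities are a Lipschitz bound and the path variation $P_*=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. For $1$-Lipschitz losses, the minimax rate $\sqrt{D(D+P_*)T}$ is attainable without knowing $P_*$ \cite{Ader}. Gokcesu and Kozat \cite{GK} refine both measures. Their guarantee is
\begin{equation}\label{eq:GK}
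O\Big(\sqrt{D^2+D_*P_*}\;G_T\Big),\qquad G_T^2=\sum_{t=1}^T\|g_t\|^2,\qquad D_*=\max_{s,t}\|x_s^*-x_t^*\|.
\end{equation}
They also state a multiscale bound for comparators that are sums of sequences from scaled copies of the decision set, and they study learners that receive hints on the path variation of upcoming segments. Their lower bound covers comparators that cross the whole set, and assumes that the squared subgradient norms can be divided evenly among the segments.

Later work refines the classical rate in other directions. Second-order guarantees hold on all intervals at the price of logarithmic factors and a Lipschitz bound \cite{Cutkosky}. For Lipschitz losses, the algorithm RESET \cite{RESET} matches the classical rate summed over any partition of time, with no logarithmic factor. Wavelet methods adapt to several measures of comparator variability up to logarithmic factors \cite{ZCP,JO}, while the sum of squared steps cannot simply replace the path variation \cite{JO}. Under heavy-tailed gradient noise, the optimal exponent of $P_*$ in the noise term is smaller than in \eqref{eq:GK} \cite{Aggarwal}.

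These results select different statistics of the instance, and the lower bounds known for them are worst cases given those statistics. We take the two refinements in \eqref{eq:GK} to their limit. \emph{Suppose the learner is told every norm $\|g_t\|$ and the effective diameter of the comparator on every time window. What is its minimax regret, and how close can a learner come without being told anything?}

\subsection{Contributions}
We answer both questions up to universal constants. The minimax regret of the informed learner is of order
\begin{equation*}
\Phi=\int_0^D\;\min_{\pi}\;\sum_{I\in\pi}\sqrt{\sum_{t\in I}\|g_t\|^2}\;\,d\eps,
\end{equation*}
where $\pi$ ranges over the partitions of time into windows on which the comparator has diameter at most $\eps$. An uninformed algorithm has regret $O(\Phi)$ against every comparator (Theorem \ref{thm:upper}). The informed learner cannot avoid $\Omega(\Phi)$, whatever the norms, the diameters and the decision set are (Theorem \ref{thm:lower}). To our knowledge, no such characterization was known.

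It follows that our algorithm matches, up to a universal constant, \emph{every} attainable guarantee that is a function of the subgradient norms and a nondecreasing function of the window diameters (Corollary \ref{cor:all}). This includes \eqref{eq:GK} and the dynamic regret bounds of \cite{Ader,RESET}, which can exceed $\Phi$ by a power of $T$. Evaluating the integral gives the minimax regret under a path variation budget for arbitrary norms (Corollary \ref{cor:path}). It also gives the minimax rates under a $p$-variation budget (Corollary \ref{cor:pvar}), including a logarithm at $p=2$ that cannot be removed.

Our upper bound builds on known devices. The chain of restarted descents and two-expert mixtures is that of RESET \cite{RESET}, and a related chain appears in \cite{GK}. We run it on a clock driven by the subgradient norms and combine it with the constraint reduction of \cite{CO,Cutkosky}. Splitting the comparator into scales is suggested in \cite[Sec.~IV-C]{GK} and is a form of chaining \cite{Dudley,RST,GG}.

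The main new ingredient is the construction behind the lower bound (Lemma \ref{lem:bumps}). It makes all scales hard at once while respecting an arbitrary profile of diameters. The use of random signs with prescribed norms follows \cite{OP,GK}. Multiscale Lipschitz test functions are classical in matching problems \cite{AKT}, and the subdivision of a curve by diameter is close in spirit to \cite{HM,FG}. Apart from the Khinchin--Kahane inequality and the standard bound for subgradient descent, the proofs are self-contained.

\subsection{Organization}
Section \ref{sec:problem} defines the problem. Section \ref{sec:upper} presents the algorithm and its guarantee, and Section \ref{sec:lower} gives the matching lower bound. Section \ref{sec:classes} evaluates the result for particular competition classes and compares it with earlier bounds on an example. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

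\section{Problem Description}\label{sec:problem}
The decision set $\K\subset\mathbb R^N$ is compact and convex, with Euclidean diameter $D>0$. After a translation, $0\in\K$. We write $\B$ for the closed unit ball and $\Proj$ for Euclidean projection. At round $t$, the learner plays $x_t\in\K$ and receives a subgradient $g_t$ of a convex function $f_t$ at $x_t$. For a comparator $x_1^*,\dots,x_T^*\in\K$, the dynamic regret satisfies
\begin{equation}\label{eq:linear}
R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)\leq\sum_{t=1}^Tg_t^\top(x_t-x_t^*),
\end{equation}
with equality for linear losses.

Let $L_t=\|g_t\|$, $L=(L_1,\dots,L_T)$ and $G_t^2=\sum_{s\leq t}L_s^2$. A \emph{window} is a nonempty set of consecutive rounds in $[T]=\{1,\dots,T\}$. A \emph{partition} always means a partition of $[T]$ into windows. For a window $I$ and a partition $\pi$, we set
\begin{equation*}
G(I)=\sqrt{\sum_{t\in I}L_t^2},\qquad G(\pi)=\sum_{I\in\pi}G(I).
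\end{equation*}
Refining $\pi$ cannot decrease $G(\pi)$, and $G_T\leq G(\pi)\leq\sqrt{|\pi|}\,G_T$.

The \emph{profile} of the comparator is the function on windows
\begin{equation*}
\omega(I)=\max_{s,t\in I}\|x_s^*-x_t^*\|.
\end{equation*}
Thus $D_*=\omega([T])$ and $P_*=\sum_{t<T}\omega(\{t,t+1\})$. More generally, we call $\omega$ a profile if it arises in this way from a sequence in any normed space and $\omega([T])\leq D$. We define
\begin{equation}\label{eq:Phi}
\Pi(\eps)=\min\big\{G(\pi):\omega(I)\leq\eps\text{ for all }I\in\pi\big\},\qquad
\Phi(\omega,L)=\int_0^D\Pi(\eps)\,d\eps.
\end{equation}
The partitions in this minimum are called \emph{$\eps$-admissible}. The function $\Pi$ is nonincreasing and equals $G_T$ for $\eps\geq\omega([T])$. Hence $\Phi\geq DG_T$. Also, $\Phi$ is nondecreasing in $\omega$.

For a competition class $\Omega\subset\K^T$, the minimax regret of an informed learner is
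\begin{equation*}
\Val(\Omega,L)=\inf_{\text{learners}}\;\;\sup_{g_1,\dots,g_T:\,\|g_t\|=L_t}\;\;\sup_{v\in\Omega}\;\;\E\sum_{t=1}^Tg_t^\top(x_t-v_t).
\end{equation*}
Here the learner is causal, may be randomized, and knows $T$, $\Omega$ and $L$. We write $\Omega_\omega$ for the class of sequences in $\K$ whose diameter on each window $I$ is at most $\omega(I)$. Our aim is to determine $\Val(\Omega_\omega,L)$. This definition uses only linear losses fixed in advance, but our upper bounds hold for adaptively chosen convex losses as well.

\section{Universal Regret from Restarted Subgradient Descents}\label{sec:upper}
Algorithm \ref{alg} has one \emph{level} for each $j\in\mathbb Z$. Level $j$ holds a point $w^j\in\B$ and a weight $\lambda^j\in[0,1]$, with which it mixes $w^j$ into the output of the level below. Both are learned by projected subgradient descent. The level restarts whenever a clock $V_t$, which is essentially $G_t^2$, reaches or passes a multiple of $2^j$. A level in the state $(0,0)$ passes its input on unchanged and need not be stored.

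\begin{algorithm}[t]
\caption{Restarted Subgradient Descents on a Second-Order Clock}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\K$ with $0\in\K$, and its diameter $D$.
\STATE Set $V_0=0$ and $(\lambda_1^j,w_1^j)=(0,0)$ for all $j\in\mathbb Z$.
\FOR{$t=1,2,\dots$}
\STATE Set $z_t^j=(1-\lambda_t^j)z_t^{j-1}+\lambda_t^jw_t^j$ for increasing $j$, where $z_t^j=0$ for all sufficiently small $j$. Let $z_t$ be the common value of $z_t^j$ for all sufficiently large $j$.
\STATE Set $y_t=3Dz_t$, play $x_t=\Proj_\K(y_t)$ and receive $g_t$.
\STATE Set $h_t=g_t-\min\{0,g_t^\top n_t\}\,n_t$, where $n_t=(y_t-x_t)/\|y_t-x_t\|$, or $n_t=0$ if $y_t=x_t$.
\STATE Set $\ell_t=\max\{L_t,G_t/t^2\}$ and $V_t=V_{t-1}+\ell_t^2$.
\FORALL{$j$ with $\lfloor V_{t-1}/2^j\rfloor=\lfloor V_t/2^j\rfloor\geq1$}
\STATE $w_{t+1}^j=\Proj_\B\big(w_t^j-2^{-j/2}h_t\big)$.
\STATE $\lambda_{t+1}^j=\Proj_{[0,1]}\big(\lambda_t^j-2^{-j/2-1}h_t^\top(w_t^j-z_t^{j-1})\big)$.
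\ENDFOR
\STATE Reset $(\lambda_{t+1}^j,w_{t+1}^j)=(0,0)$ for every other $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A level that is not reset at round $t$ satisfies $\ell_t^2<2^j\leq V_t$. Since $V_t\leq G_t^2(1+\sum_{s\geq2}s^{-4})\leq2t^4\ell_t^2$, there are at most $4\log_2t+2$ such levels. The algorithm is therefore well defined, and all $z_t^j$ lie in $\B$. Round $t$ uses one subgradient, one projection onto $\K$, and $O(N\log(t+1))$ further arithmetic operations and memory.

\subsection{Linear Optimization on an Enlarged Ball}
The levels see the surrogate vectors $h_t$ instead of $g_t$. This allows them to work on a ball regardless of the shape of $\K$.

\begin{lemma}[\cite{CO,Cutkosky}]\label{lem:surrogate}
We have $\|h_t\|\leq L_t$, and $g_t^\top(x_t-u)\leq h_t^\top(y_t-u)$ for every $u\in\K$.
\end{lemma}
\begin{proof}
The vector $h_t$ is either $g_t$ or its projection onto the orthogonal complement of $n_t$, which gives the first claim. Since $h_t^\top n_t\geq0$, we have $h_t^\top(y_t-x_t)\geq0$. Since $x_t=\Proj_\K(y_t)$, we have $n_t^\top(x_t-u)\geq0$, and hence $(h_t-g_t)^\top(x_t-u)\geq0$. Adding these two inequalities gives the second claim.
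\end{proof}

\subsection{Piecewise Constant Comparators}
A \emph{cell} of level $j$ is an interval $C=[m2^j,(m+1)2^j)$ with an integer $m\geq0$. Round $t$ is \emph{inside} $C$ if both $V_{t-1}$ and $V_t$ belong to $C$. The set $\mathcal T(C)$ of these rounds is a window or is empty.

\begin{lemma}\label{lem:cell}
Every cell $C$ of level $j$ satisfies
\begin{equation}\label{eq:pass}
\sum_{t\in\mathcal T(C)}h_t^\top(z_t^j-z_t^{j-1})\leq2^{j/2}.
\end{equation}
If $0\notin C$, then for every $v\in\B$,
\begin{equation}\label{eq:stop}
\sum_{t\in\mathcal T(C)}h_t^\top(z_t^j-v)\leq3\cdot2^{j/2}.
\end{equation}
\end{lemma}

Applying these bounds down the tree of cells, as in \cite{RESET}, gives a second-order guarantee for piecewise constant comparators. No Lipschitz bound is needed. A round with a large subgradient lies inside no short cell, and its regret can be charged to the shortest cell that it does lie inside.

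\begin{theorem}\label{thm:switch}
For every $T$, every partition $\pi$ and every sequence $v_1,\dots,v_T\in\B$ that is constant on each window of $\pi$,
\begin{equation*}
\sum_{t=1}^Th_t^\top(z_t-v_t)\leq165\,G(\pi).
\end{equation*}
\end{theorem}

\subsection{Arbitrary Comparators}
Every comparator in $\K$ is a convex combination of piecewise constant sequences in $3D\B$, one for each resolution, with weights proportional to the resolutions. The surrogate regret is affine in the comparator, so Theorem \ref{thm:switch} can be averaged over this combination. The algorithm itself does not have to search over resolutions.

\begin{theorem}\label{thm:upper}
For every sequence of convex losses, every $T$ and every comparator in $\K$ with profile $\omega$, Algorithm \ref{alg} satisfies
\begin{equation*}
R_T^d\leq\sum_{t=1}^Tg_t^\top(x_t-x_t^*)\leq990\,\Phi(\omega,L).
\end{equation*}
\end{theorem}

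\section{Minimax Lower Bounds for Every Profile}\label{sec:lower}
\subsection{Making All Resolutions Hard at Once}
Against subgradients with random signs, a comparator gains about $\eps G(I)$ by adding a suitably signed bump of height $\eps$ on a window $I$. To collect all of $\Phi$, we would like one bump for each window at each resolution. However, the slopes of bumps from different resolutions add up, and their sum can violate the profile by a factor as large as the number of resolutions.

We therefore place bumps only inside those windows that split into many windows at the next resolution. There, the comparator is allowed to travel much farther than its diameter. The slopes inherited from coarser bumps can be spread along this longer route, which makes room for new bumps. In the other windows, the contribution to $\Phi$ decreases geometrically, so no bumps are needed.

\begin{lemma}\label{lem:bumps}
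For every profile $\omega$ and every $L\in[0,\infty)^T$, there is a finite family of functions $\psi_a:[T]\to[0,\infty)$ such that
\begin{align}
\sum_a\psi_a(t)&\leq D/2&&\text{for all }t,\label{eq:b1}\\
\sum_a|\psi_a(s)-\psi_a(t)|&\leq\omega(\{s,\dots,t\})&&\text{for all }s<t,\label{eq:b2}\\
\sum_a\sqrt{\sum_{t=1}^T\psi_a(t)^2L_t^2}&\geq\frac{\Phi(\omega,L)}{15780}.\label{eq:b3}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every compact convex set $\K$ of diameter $D>0$, every profile $\omega$ and every $L\in[0,\infty)^T$,
\begin{equation*}
\frac{\Phi(\omega,L)}{23000}\leq\Val(\Omega_\omega,L)\leq990\,\Phi(\omega,L).
\end{equation*}
If $\K$ is a Euclidean ball, the lower bound holds even when $g_t\in\{\bar g_t,-\bar g_t\}$, for any vectors $\bar g_t$ of norms $L_t$ that are known to the learner.
\end{theorem}

We have not optimized the constants. The last statement shows that, on a ball, even advance knowledge of all outer products $g_tg_t^\top$ is worth only a constant factor.

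\subsection{Side Information and Universality}
Call a nonempty class $\Omega\subset\K^T$ \emph{hereditary} if it contains $\Omega_\omega$ whenever it contains a sequence with profile $\omega$. Upper bounds on $P_*$ and $D_*$ define hereditary classes. So do the segment-wise hints and the time-growing budgets of \cite[Secs.~III-E and III-F]{GK}, and any combination of these.

\begin{corollary}\label{cor:all}
The following hold with universal constants.
\begin{enumerate}
\item For every hereditary class $\Omega$, the value $\Val(\Omega,L)$ is of the order of $\sup\Phi(\omega,L)$, taken over the profiles of members of $\Omega$. Algorithm \ref{alg} attains this order.
\item Let $U(\omega,L)$ be nondecreasing in $\omega$. Suppose that, for each $L$, some learner has expected regret at most $U(\omega,L)$ on all linear losses with norms $L$, against every comparator in $\K$, where $\omega$ is that comparator's profile. Then Algorithm \ref{alg} has regret $O(U(\omega,L))$.
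\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorems \ref{thm:upper} and \ref{thm:lower}. In the second part, monotonicity gives $\Val(\Omega_\omega,L)\leq U(\omega,L)$, so $\Phi\leq23000\,U$.
\end{proof}

\begin{remark}
The hard comparators can be taken close to any given one. Let $x^*\in\K^T$ have profile $\omega$, let $v$ be the random comparator in the proof of Theorem \ref{thm:lower}, and let $0<\beta<1/2$. The sequence $(1-\beta)x^*+\beta v$ stays within $\beta D$ of $x^*$, and its profile lies between $(1-2\beta)\omega$ and $\omega$. Under the random signs of that proof, the expected regret against the fixed sequence $x^*$ is zero. The expected regret against the perturbed sequence is thus at least $\beta\Phi(\omega,L)/23000$.
\end{remark}

\begin{remark}
Window diameters cannot be replaced by all pairwise distances. Take unit norms and a comparator with two values at distance $D$. A learner that knows which rounds share a value can run two static learners and obtain $O(D\sqrt T)$. Under random signs, every uninformed learner suffers $\Omega(DT)$ for some such comparator. For a similar reason, bounds that reward returns to an earlier point, such as that of \cite{ZCP} for rare excursions, fall outside Corollary \ref{cor:all} and can be smaller than $\Phi$.
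\end{remark}

\section{Minimax Regret for Particular Competition Classes}\label{sec:classes}
For $p\geq1$, the $p$-variation of the comparator is
\begin{equation*}
W_p=\max_{m,\;t_0<\dots<t_m}\Big(\sum_{i=1}^m\|x_{t_i}^*-x_{t_{i-1}}^*\|^p\Big)^{1/p}.
\end{equation*}
It satisfies $W_1=P_*$, $W_p\geq D_*$ and $W_2^2\leq D_*P_*$. Build an $\eps$-admissible partition from left to right, making each window as long as possible. Each window but the last contains a round whose comparator point is more than $\eps$ away from the first point of the next window. These increments do not overlap in time, so the number $n(\eps)$ of windows satisfies
\begin{equation}\label{eq:greedy}
n(\eps)\leq\min\big\{T,\;1+(W_p/\eps)^p\big\}.
\end{equation}

\subsection{Path Variation with the Actual Subgradient Norms}
Let $L_{(1)}\geq L_{(2)}\geq\cdots$ be the sorted norms, padded with zeros, and let
\begin{equation*}
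H_k=\sum_{i\leq k}L_{(i)}+\sqrt{k\sum_{i>k}L_{(i)}^2}.
\end{equation*}
This interpolation between the $\ell^1$ and $\ell^2$ norms also governs the tails of Rademacher sums \cite{MS}.

\begin{corollary}\label{cor:path}
Let $0<\Delta\leq\min\{D,P\}$ and $k=\lfloor P/\Delta\rfloor+1$. For every norm sequence, the minimax regret against comparators with $P_*\leq P$ and $D_*\leq\Delta$ is
\begin{equation*}
\Theta\big(DG_T+\Delta H_k\big),
\end{equation*}
with universal constants, and Algorithm \ref{alg} attains it.
\end{corollary}

Since $H_k\leq\sqrt{2k}\,G_T$, this recovers \eqref{eq:GK} on every decision set. It also removes the assumption of evenly divisible norms from the lower bound in \cite[Theorem~2]{GK}. Without that assumption the rate can change: for $L_t=1/t$ and $2\leq k\leq T$, we have $H_k=\Theta(\log k)$, whereas $\sqrt k\,G_T=\Theta(\sqrt k)$.

\subsection{Rough Comparators}
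For $0<\Delta\leq W$, define $F_p(W,\Delta)=\int_0^\Delta\min\{\sqrt T,(W/\eps)^{p/2}\}\,d\eps$. Direct integration gives
\begin{equation}\label{eq:F}
F_p(W,\Delta)\leq
\begin{cases}
\frac{2}{2-p}\,W^{p/2}\Delta^{1-p/2},&1\leq p<2,\\
W\big(1+\frac12\ln T\big),&p=2,\\
\frac{p}{p-2}\,W\,T^{1/2-1/p},&p>2.
\end{cases}
\end{equation}
For fixed $p$ and $\Delta=W$, each of these bounds has the correct order in $T$.

\begin{corollary}\label{cor:pvar}
Let $p\geq1$ and $0<\Delta\leq\min\{D,W\}$. Against comparators with $W_p\leq W$ and $D_*\leq\Delta$, Algorithm \ref{alg} has regret
\begin{equation*}
O\big((D+F_p(W,\Delta))\,G_T\big).
\end{equation*}
When all norms are equal, this is the order of the minimax regret. The constants do not depend on $p$.
\end{corollary}

With unit norms, $W=\Delta=D$ and fixed $p$, the minimax regret is therefore
\begin{equation*}
\Theta(D\sqrt T)\ \text{ for }p<2,\qquad\Theta(D\sqrt T\log T)\ \text{ for }p=2,\qquad\Theta(DT^{1-1/p})\ \text{ for }p>2.
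\end{equation*}
For $p<2$, this is the rate for a fixed comparator, although the path variation may be of order $DT^{1-1/p}$. At $p=2$, the result complements the impossibility theorem of \cite{JO}. Squared increments do control the regret once they are maximized over subsequences, and the price is exactly one logarithm. The three regimes parallel the chaining upper bounds for function classes of metric entropy $\eps^{-p}$ \cite{RST}.

\begin{remark}
For $1\leq q\leq2$, H\"older's inequality gives $\Pi(\eps)\leq n(\eps)^{1-1/q}\|L\|_q$. If $\alpha=p(1-1/q)<1$, then \eqref{eq:greedy} and Theorem \ref{thm:upper} yield
\begin{equation*}
R_T^d=O\Big(DG_T+\frac{W_p^\alpha D_*^{1-\alpha}}{1-\alpha}\,\|L\|_q\Big)
\end{equation*}
for all such pairs $(p,q)$ at once. The condition $\alpha<1$ is Young's condition $1/p+1/q>1$ for Stieltjes integrals \cite{Young}. The case $p=1$ is a pathwise counterpart of the heavy-tailed rate in \cite{Aggarwal}.
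\end{remark}

\subsection{Comparison on an Example}
Let $T=2n$. In the first $n$ rounds, the norms are $n^{-1/4}$ and the comparator satisfies $\|x_s^*-x_t^*\|=(|s-t|/n)^{1/4}$. Such points exist in $\mathbb R^n$, since these are the $L^2$ distances of a fractional Brownian motion. In the last $n$ rounds, the norms are $1$ and the comparator stays at $x_n^*$. Let $\K$ be the unit ball centered at $x_1^*=0$. Then $D_*=\Theta(1)$, $P_*=\Theta(T^{3/4})$ and $G_T=\Theta(\sqrt T)$. Table \ref{tab} evaluates several bounds, where $P(I)$ is the path variation within $I$.

\begin{table}[t]
\centering
\caption{Regret bounds on the example}\label{tab}
\begin{tabular}{lll}
\toprule
Bound&Expression&Order\\
\midrule
Diameter and path variation \cite{GK}&$\sqrt{D^2+D_*P_*}\,G_T$&$\Theta(T^{7/8})$\\
Best partition \cite{RESET}&$\min_\pi\sum_{I\in\pi}\sqrt{(1+P(I))|I|}$&$\Omega(T^{7/8})$\\
Best sum of scaled sequences \cite[Sec.~IV-C]{GK}&$\inf\sum_\tau\sqrt{D_\tau(P_\tau+D_\tau)}\,G_T$&$\Omega(T^{3/4})$\\
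Second-order analogue of the second row&$\min_\pi\sum_{I\in\pi}\sqrt{1+P(I)}\,G(I)$&$\Omega(T^{5/8})$\\
Theorem \ref{thm:upper}&$\Phi$&$\Theta(T^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

For the second and fourth rows, a window with $m$ rounds in the first half has $1+P(I)\geq mn^{-1/4}$, $|I|\geq m$ and $G(I)\geq\sqrt m\,n^{-1/4}$. In the third row, the comparator is written as a sum of sequences with diameters at most $D_\tau$ and path variations $P_\tau$. Then $P_\tau\leq TD_\tau$ and $\sum_\tau P_\tau\geq P_*$, so the expression is at least $P_*G_T/\sqrt T$. For the last row, apply \eqref{eq:greedy} with $p=4$ to the first half and keep the second half as one window. This gives $\Pi(\eps)\leq\sqrt n+\sqrt2\,n^{1/4}\min\{\sqrt n,\eps^{-2}\}$ for $\eps\leq1$, whose integral is $O(\sqrt n)$.

\section{Conclusion}\label{sec:conclusion}
We determined, up to universal constants, the minimax dynamic regret of a learner that knows all subgradient norms and all window diameters of the comparator. It is the integral $\Phi$ in \eqref{eq:Phi}, and a single algorithm attains it with none of this knowledge. Finding the minimax rate of a hereditary competition class thus reduces to maximizing a deterministic expression, as we did for path variation and $p$-variation budgets. Our constants are large, and the best ratio between the uninformed and the informed regret remains open. The corresponding questions for non-Euclidean norms and unbounded decision sets are not addressed here.

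\begin{thebibliography}{99}
\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{Ader} L. Zhang, S. Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{GK} H. Gokcesu and S. S. Kozat, ``Universal online convex optimization with minimax optimal second-order dynamic regret,'' arXiv:1907.00497, 2019.
\bibitem{Cutkosky} A. Cutkosky, ``Parameter-free, dynamic, and strongly-adaptive online learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{RESET} S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster, ``Online convex optimisation: The optimal switching regret for all segmentations simultaneously,'' arXiv:2405.20824, 2024.
\bibitem{ZCP} Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis, ``Unconstrained dynamic regret via sparse coding,'' arXiv:2301.13349, 2023.
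\bibitem{JO} A. Jacobsen and F. Orabona, ``An equivalence between static and dynamic regret minimization,'' arXiv:2406.01577, 2024.
\bibitem{Aggarwal} V. Aggarwal, ``Parameter-free dynamic regret under heavy-tailed noise,'' arXiv:2607.27073, 2026.
\bibitem{CO} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{Proc. COLT}, 2018.
\bibitem{Dudley} R. M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol. 1, 1967.
\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari, ``Online learning via sequential complexities,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{GG} P. Gaillard and S. Gerchinovitz, ``A chaining algorithm for online nonparametric regression,'' in \emph{Proc. COLT}, 2015.
\bibitem{OP} F. Orabona and D. P\'al, ``Scale-free online learning,'' \emph{Theoret. Comput. Sci.}, vol. 716, 2018.
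\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{HM} D. A. Herron and D. Meyer, ``Quasicircles and bounded turning circles modulo bi-Lipschitz maps,'' \emph{Rev. Mat. Iberoam.}, vol. 28, 2012.
\bibitem{FG} D. Freeman and C. Gartland, ``Lipschitz functions on quasiconformal trees,'' \emph{Fund. Math.}, 2023.
\bibitem{MS} S. J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 109, 1990.
\bibitem{Young} L. C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Math.}, vol. 67, 1936.
\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz, ``On the best constant in the Khinchin--Kahane inequality,'' \emph{Studia Math.}, vol. 109, 1994.
\end{thebibliography}

\appendix

\subsection*{Proof of Lemma \ref{lem:cell}}
Suppose $0\in C$. A round inside $C$ is either the first round or follows another round inside $C$, after which level $j$ was reset. Hence $\lambda_t^j=0$ on $\mathcal T(C)$, and \eqref{eq:pass} holds.

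Suppose $0\notin C$ and $\mathcal T(C)\neq\emptyset$. The first round $t$ inside $C$ has $t\geq2$, $V_{t-1}\in C$ and $V_{t-2}\notin C$. So level $j$ enters $\mathcal T(C)$ in the state $(0,0)$, and it takes a descent step after every round of $\mathcal T(C)$. Moreover, $\sum_{t\in\mathcal T(C)}\|h_t\|^2\leq\sum_{t\in\mathcal T(C)}\ell_t^2<2^j$.

Projected subgradient descent started at $0$, with step size $\eta$ and loss vectors $a_t$, has regret at most $\|v\|^2/(2\eta)+(\eta/2)\sum_t\|a_t\|^2$ against any feasible point $v$ \cite{Zinkevich}. For $w^j$, this gives
\begin{equation*}
\sum_{t\in\mathcal T(C)}h_t^\top(w_t^j-v)\leq2^{j/2}.
\end{equation*}
For $\lambda^j$, the losses are $a_t=h_t^\top(w_t^j-z_t^{j-1})$, with $|a_t|\leq2\ell_t$. Thus, for $b\in\{0,1\}$,
\begin{equation*}
\sum_{t\in\mathcal T(C)}a_t(\lambda_t^j-b)\leq(b+1)\,2^{j/2}.
\end{equation*}
Now $a_t\lambda_t^j=h_t^\top(z_t^j-z_t^{j-1})$, so $b=0$ gives \eqref{eq:pass}. Also $a_t(\lambda_t^j-1)=h_t^\top(z_t^j-w_t^j)$, so $b=1$ and the bound for $w^j$ give \eqref{eq:stop}.

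\subsection*{Proof of Theorem \ref{thm:switch}}
We may assume $G_T>0$, and we consider only rounds in $[T]$. For a cell $C$ of level $j$, put
\begin{equation*}
R(C)=\sum_{t\in\mathcal T(C)}h_t^\top(z_t^j-v_t).
\end{equation*}
Choose $j_0$ with $2^{j_0-1}\leq V_T<2^{j_0}$ and let $C_0=[0,2^{j_0})$. Every round is inside $C_0$, and $z_t=z_t^{j_0}$. The quantity to be bounded is therefore $R(C_0)$.

The \emph{marks} are $0$ and the values $V_t$ at the last rounds $t$ of the windows of $\pi$. The gaps between successive marks are $\Lambda_I=\sum_{t\in I}\ell_t^2$ for $I\in\pi$. A cell is \emph{marked} if it contains a mark.

If $C$ is unmarked, then $0\notin C$ and $v_t$ is constant on $\mathcal T(C)$. Writing $|C|$ for its length, \eqref{eq:stop} gives $R(C)\leq3\sqrt{|C|}$.

If $C$ is marked, let $C'$ and $C''$ be its halves. At most one round inside $C$ is inside neither half. For that round, $h_t^\top(z_t^{j-1}-v_t)\leq2\ell_t\leq2\sqrt{|C|}$. Together with \eqref{eq:pass}, this gives
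\begin{equation*}
R(C)\leq3\sqrt{|C|}+R(C')+R(C'').
\end{equation*}
At most one of the two halves is unmarked. Also, $R(C)=0$ once $|C|$ is smaller than every positive $\ell_t^2$. Unrolling the recursion from $C_0$ yields
\begin{equation}\label{eq:marked}
R(C_0)\leq\Big(3+\frac3{\sqrt2}\Big)\sum_{C\subset C_0\text{ marked}}\sqrt{|C|}.
\end{equation}

The marked cells of level $j$ are disjoint and lie in the $2^j$-neighborhood of the marks. This neighborhood has length $2^{j+1}+\sum_I\min\{\Lambda_I,2^{j+1}\}$. So there are at most $2+\sum_I\min\{\Lambda_I2^{-j},2\}$ such cells. Let $\gamma=\sum_{i\geq0}2^{-i/2}=2+\sqrt2$. The sum in \eqref{eq:marked} is at most
\begin{equation*}
\sum_{j\leq j_0}2^{1+j/2}+\sum_{I\in\pi}\sum_{j\in\mathbb Z}\min\{\Lambda_I2^{-j/2},2^{1+j/2}\}
\leq2\gamma\sqrt{2V_T}+2\gamma\sum_{I\in\pi}\sqrt{2\Lambda_I},
\end{equation*}
because each inner sum consists of two geometric series whose terms are at most $\sqrt{2\Lambda_I}$. Since $\sqrt{V_T}\leq\sum_I\sqrt{\Lambda_I}$ and $(3+3/\sqrt2)\,4\sqrt2\,\gamma<100$, we get $R(C_0)\leq100\sum_I\sqrt{\Lambda_I}$.

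Finally, $\ell_1=L_1$ and $\ell_t\leq L_t+G_T/t^2$. By the triangle inequality,
\begin{equation*}
\sum_{I\in\pi}\sqrt{\Lambda_I}\leq G(\pi)+G_T\sum_{t\geq2}t^{-2}\leq1.65\,G(\pi).
\end{equation*}

\subsection*{Proof of Theorem \ref{thm:upper}}
For $i\geq0$, let $\eps_i=2^{-i}D$ and let $\pi_i$ attain $\Pi(\eps_i)$, with $\pi_0=\{[T]\}$. Let $u_t^i$ be the comparator point at the first round of the window of $\pi_i$ that contains $t$. Then $\|u_t^i-x_t^*\|\leq\eps_i$.

For $i\geq1$, consider the two windows of $\pi_i$ and $\pi_{i-1}$ that contain $t$. The one that starts earlier contains both first rounds. Hence $\|u_t^i-u_t^{i-1}\|\leq\eps_{i-1}$. Define
\begin{equation*}
b_0=D,\quad v_t^0=\frac{u_t^0}{D},\qquad\text{and}\qquad b_i=\eps_{i-1},\quad v_t^i=\frac{u_t^i-u_t^{i-1}}{\eps_{i-1}}\quad(i\geq1).
\end{equation*}
All $v_t^i$ lie in $\B$. Since $\sum_ib_i=3D$ and $\sum_ib_iv_t^i=x_t^*$, we have
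\begin{equation}\label{eq:combination}
y_t-x_t^*=\sum_{i\geq0}b_i(z_t-v_t^i).
\end{equation}

The sequence $v^0$ is constant. For $i\geq1$, the sequence $v^i$ is constant on the windows of the common refinement $\pi_i'$ of $\pi_i$ and $\pi_{i-1}$. Each window of $\pi_i'$ is an initial part of a window of $\pi_i$ or of $\pi_{i-1}$, and distinct windows of $\pi_i'$ have distinct first rounds. Thus $G(\pi_i')\leq\Pi(\eps_i)+\Pi(\eps_{i-1})$.

By Lemma \ref{lem:surrogate}, \eqref{eq:combination} and Theorem \ref{thm:switch},
\begin{equation*}
\sum_{t=1}^Tg_t^\top(x_t-x_t^*)\leq165\Big(\eps_0\Pi(\eps_0)+\sum_{i\geq1}\eps_{i-1}\big(\Pi(\eps_i)+\Pi(\eps_{i-1})\big)\Big)\leq495\sum_{i\geq0}\eps_i\Pi(\eps_i).
\end{equation*}
As $\Pi$ is nonincreasing, $\eps_i\Pi(\eps_i)\leq2\int_{\eps_{i+1}}^{\eps_i}\Pi(\eps)\,d\eps$. Summing over $i$ and using \eqref{eq:linear} completes the proof.

\subsection*{Proof of Lemma \ref{lem:bumps}}
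Let $\Delta=\omega([T])$. If $\Delta=0$, then $\Phi=DG_T$, and the single function $\psi_0\equiv D/4$ suffices. Assume $\Delta>0$.

Take a sequence with profile $\omega$ and interpolate it linearly to a curve on the real interval $[1,T]$. For a closed interval $J\subset[1,T]$, let $\delta(J)$ be the diameter of the curve over $J$. The function $\delta$ is monotone under inclusion and continuous in the endpoints. It is also subadditive: $\delta([a,c])\leq\delta([a,b])+\delta([b,c])$ for $a\leq b\leq c$. A set and its convex hull have the same diameter, so $\delta([s,t])=\omega(\{s,\dots,t\})$ for integers $s\leq t$.

\emph{Step 1: subdivision.} Let $r_j=16^{-j}\Delta$, and fix an integer $M$ with $16^M\geq2\sqrt T$. We construct nested families of closed intervals, called \emph{segments}, of generations $j=0,\dots,M$. Each segment $J$ of generation $j$ will satisfy
\begin{equation}\label{eq:segment}
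r_j\leq\delta(J)\leq2r_j.
\end{equation}
Generation $0$ consists of $[1,T]$. To divide a segment of generation $j<M$, move from left to right and cut whenever the current piece first reaches diameter $r_{j+1}$. There are finitely many cuts because the curve is Lipschitz. Merge any remainder, which has diameter less than $r_{j+1}$, with the preceding piece. The resulting \emph{children} satisfy \eqref{eq:segment} by subadditivity.

Call a segment \emph{rich} if it has at least $64$ children. Let $\Sigma(I)$ be the sum of $\delta(J)$ over the children $J$ of $I$. By subadditivity and \eqref{eq:segment},
\begin{equation}\label{eq:room}
\delta(I)\leq\Sigma(I)\ \text{ always},\qquad\delta(I)\leq\Sigma(I)/2\ \text{ if $I$ is rich}.
\end{equation}
Indeed, a rich segment of generation $j$ has $\Sigma(I)\geq64r_{j+1}=4r_j$. The children of a rich segment, other than the first and the last, are called \emph{selected}. Let $\mathcal S_j$ be the set of selected segments of generation $j$.

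\emph{Step 2: the selected segments account for $\Phi$.} Assign to a segment $J=[a,b]$ the rounds in $[a,b)$, together with round $T$ if $b=T$. Let $G(J)^2$ be the sum of $L_t^2$ over these rounds. Let $Q_j$ be the sum of $G(J)$ over generation $j$, and put
\begin{equation*}
S=\sum_{j=1}^Mr_jQ_j,\qquad Y=\sum_{j=1}^Mr_j\sum_{J\in\mathcal S_j}G(J).
\end{equation*}
By \eqref{eq:segment}, generation $j$ induces a $2r_j$-admissible partition, so $\Pi(\eps)\leq Q_j$ for $\eps\geq2r_j$. We use this on $[2r_j,2r_{j-1}]$, an interval of length $30r_j$. On $[0,2r_M]$ we use $\Pi\leq\sqrt T\,G_T$. This gives
\begin{equation*}
\Phi=(D-\Delta)G_T+\int_0^\Delta\Pi(\eps)\,d\eps\leq(D-\Delta)G_T+2r_M\sqrt T\,G_T+30S\leq DG_T+30S.
\end{equation*}
Every segment $I$ has fewer than $64$ unselected children. By the Cauchy--Schwarz inequality, their values $G(J)$ sum to at most $8G(I)$. Hence, for $1\leq j\leq M$,
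\begin{equation*}
r_jQ_j\leq\tfrac12\,r_{j-1}Q_{j-1}+r_j\sum_{J\in\mathcal S_j}G(J).
\end{equation*}
Summing gives $S\leq\frac12(\Delta G_T+S)+Y$, that is, $S\leq\Delta G_T+2Y$. Therefore
\begin{equation}\label{eq:Y}
\Phi\leq31DG_T+60Y.
\end{equation}

\emph{Step 3: the bumps.} We define an atomless probability measure $\nu_J$ on each segment $J$, starting from the last generation. If $J=[a,b]$ has generation $M$, let $\nu_J([a,t])=\delta([a,t])/\delta(J)$ for $t\in J$. Subadditivity then gives
\begin{equation}\label{eq:last}
\delta(J)\,\nu_J([s,t])\leq\delta([s,t])\qquad\text{for }[s,t]\subset J.
\end{equation}
For a segment $I$ of an earlier generation, let
\begin{equation}\label{eq:nu}
\nu_I=\sum_{J\text{ child of }I}\frac{\delta(J)}{\Sigma(I)}\,\nu_J.
\end{equation}
A segment $J\in\mathcal S_j$ has an adjacent sibling $J^-$ on its left and an adjacent sibling $J^+$ on its right. Define
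\begin{equation*}
\varphi_J(t)=r_j\big(\nu_{J^-}([1,t])-\nu_{J^+}([1,t])\big).
\end{equation*}
This function rises from $0$ to $r_j$ across $J^-$, equals $r_j$ on $J$, falls to $0$ across $J^+$, and vanishes elsewhere. In particular,
\begin{equation}\label{eq:height}
0\leq\sum_{J\in\mathcal S_j}\varphi_J(t)\leq3r_j.
\end{equation}

\emph{Step 4: the slopes do not accumulate.} The increments of all bumps up to generation $m$ are controlled by the measure
\begin{equation*}
\mu_m=\sum_{j=1}^m\sum_{J\in\mathcal S_j}r_j(\nu_{J^-}+\nu_{J^+}),\qquad\mu_0=0.
\end{equation*}
We claim that, on every segment $I$ of generation $m$, we have the inequality of measures
\begin{equation}\label{eq:slope}
\mu_m|_I\leq4\,\delta(I)\,\nu_I.
\end{equation}
This is clear for $m=0$. Assume it for a segment $I$ of generation $m<M$, and let $J$ be a child of $I$. By \eqref{eq:nu},
\begin{equation*}
\mu_m|_J\leq4\,\frac{\delta(I)}{\Sigma(I)}\,\delta(J)\,\nu_J.
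\end{equation*}
If $I$ is not rich, then $\mu_{m+1}|_J=\mu_m|_J$, and the claim for $J$ follows from \eqref{eq:room}. If $I$ is rich, then \eqref{eq:room} gives $\mu_m|_J\leq2\delta(J)\nu_J$. The segment $J$ is adjacent to at most two selected siblings, which add at most $2r_{m+1}\nu_J\leq2\delta(J)\nu_J$. This proves \eqref{eq:slope}.

\emph{Step 5: the bumps respect the profile.} Fix integers $s<t$ and let $\rho=\delta([s,t])$. Let $m$ be the largest index in $\{1,\dots,M\}$ with $r_m>\rho$, or $m=0$ if there is none. If $m<M$, then $r_{m+1}\leq\rho$. By \eqref{eq:height},
\begin{equation*}
\sum_{j=m+1}^M\sum_{J\in\mathcal S_j}|\varphi_J(s)-\varphi_J(t)|\leq6\sum_{j=m+1}^Mr_j\leq7\rho.
\end{equation*}
The generations $j\leq m$ contribute at most $\mu_m([s,t])$, which is zero if $m=0$. If $m\geq1$, then by \eqref{eq:segment} the interval $[s,t]$ contains no whole segment of generation $m$. So it is covered by at most two such segments. Let $I$ be one of them. If $m<M$, then \eqref{eq:slope} gives $\mu_m(I)\leq8r_m=128r_{m+1}\leq128\rho$. If $m=M$, then \eqref{eq:slope} and \eqref{eq:last} give $\mu_m(I\cap[s,t])\leq4\rho$. In all cases $\mu_m([s,t])\leq256\rho$, and so
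\begin{equation}\label{eq:lipschitz}
\sum_{J\text{ selected}}|\varphi_J(s)-\varphi_J(t)|\leq263\,\omega(\{s,\dots,t\}).
\end{equation}

\emph{Step 6: normalization.} Take the constant function $\psi_0\equiv D/4$ and the functions $\psi_J=\varphi_J/263$ for selected $J$. Then \eqref{eq:b1} follows from \eqref{eq:height}, since $3\sum_{j\geq1}r_j\leq D/5$. Inequality \eqref{eq:b2} is \eqref{eq:lipschitz}. Since $\varphi_J=r_j$ on $J\in\mathcal S_j$, the left side of \eqref{eq:b3} is at least $DG_T/4+Y/263$. By \eqref{eq:Y} and $60\cdot263=15780$, this is at least $\Phi/15780$.

\subsection*{Proof of Theorem \ref{thm:lower}}
The upper bound follows from Theorem \ref{thm:upper} and the monotonicity of $\Phi$ in $\omega$.

For the lower bound, let $c$ be the midpoint and $e$ the unit direction of a segment of length $D$ in $\K$, and set $\bar g_t=L_te$. If $\K$ is a ball, then $c$ is its center, and we allow arbitrary vectors $\bar g_t$ of norms $L_t$. Let $g_t=\sigma_t\bar g_t$ with independent uniform signs $\sigma_t$. With the functions of Lemma \ref{lem:bumps}, define
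\begin{equation*}
Z_a=\sum_{t=1}^T\psi_a(t)g_t,\qquad v_t=c-\sum_a\psi_a(t)\frac{Z_a}{\|Z_a\|},
\end{equation*}
where terms with $Z_a=0$ are omitted. By \eqref{eq:b1}, $\|v_t-c\|\leq D/2$. For a general set $\K$, the vector $v_t-c$ is also parallel to $e$. So $v_t\in\K$ in both cases. By \eqref{eq:b2}, any rounds $s<t$ of a window $I$ satisfy $\|v_s-v_t\|\leq\omega(\{s,\dots,t\})\leq\omega(I)$. Hence $v\in\Omega_\omega$ for every outcome of the signs.

The decision $x_t$ of any learner is independent of $\sigma_t$, so $\E\,g_t^\top(x_t-c)=0$. The Khinchin--Kahane inequality \cite{LO} states that $\E\|\sum_t\sigma_t\xi_t\|\geq(\frac12\sum_t\|\xi_t\|^2)^{1/2}$ for fixed Euclidean vectors $\xi_t$. Together with \eqref{eq:b3}, it gives
\begin{equation*}
\E\sum_{t=1}^Tg_t^\top(x_t-v_t)=\sum_a\E\|Z_a\|\geq\frac1{\sqrt2}\sum_a\sqrt{\sum_{t=1}^T\psi_a(t)^2L_t^2}\geq\frac{\Phi(\omega,L)}{23000}.
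\end{equation*}
Some fixed choice of signs therefore forces at least this regret, in expectation over the learner's randomness. That choice fixes both the losses and the comparator in advance.

\subsection*{Proof of Corollary \ref{cor:path}}
Let $A=\sum_{i\leq k}L_{(i)}$ and $E=\sum_{i>k}L_{(i)}^2$, so that $H_k=A+\sqrt{kE}$.

By the triangle and Cauchy--Schwarz inequalities, a partition $\pi$ into $n$ windows has $G(\pi)\leq A+\sqrt{nE}$. For $\eps\leq\Delta$, inequality \eqref{eq:greedy} with $p=1$ gives $n(\eps)\leq2k\Delta/\eps$. Thus $\Pi(\eps)\leq\sqrt{2\Delta/\eps}\,H_k$, and $\Phi\leq DG_T+2\sqrt2\,\Delta H_k$. Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, let $\pi$ maximize $G(\pi)$ over the partitions with at most $k$ windows, and let $\Gamma=G(\pi)$. Take a sequence that is constant on these windows and alternates between two points at distance $\Delta$. Let $\omega$ be its profile. Every member of $\Omega_\omega$ has diameter at most $\Delta$ and path variation at most $(k-1)\Delta\leq P$. For $\eps<\Delta$, every $\eps$-admissible partition refines $\pi$. So $\Phi(\omega,L)\geq\max\{DG_T,\Delta\Gamma\}$. By Theorem \ref{thm:lower}, it suffices to show that $H_k\leq(1+\sqrt2)\Gamma$.

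Placing the largest $\min\{k,T\}$ norms in distinct windows shows that $\Gamma\geq A$. If $L_{(k)}^2\geq E/(2k)$, then $\Gamma\geq kL_{(k)}\geq\sqrt{kE/2}$. Otherwise, every term of $E$ is smaller than $E/(2k)$. Scan the rounds from left to right, closing a window as soon as its share of $E$ reaches $E/(2k)$. Each closed window has a share smaller than $E/k$. We can therefore close $k-1$ windows and leave a share of at least $E/k$ for the last one. This again gives $\Gamma\geq k\sqrt{E/(2k)}=\sqrt{kE/2}$, as required.

\subsection*{Proof of Corollary \ref{cor:pvar}}
For $\eps\leq\Delta\leq W$, inequality \eqref{eq:greedy} gives $\Pi(\eps)\leq\sqrt2\,G_T\min\{\sqrt T,(W/\eps)^{p/2}\}$. Hence $\Phi\leq(D+\sqrt2F_p(W,\Delta))G_T$, and Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, consider $d(s,t)=\min\{\Delta,W(|s-t|/T)^{1/p}\}$. This is a metric on $[T]$, because it is a concave function of $|s-t|$ that is nondecreasing and vanishes only at $0$. The map $t\mapsto(d(t,1),\dots,d(t,T))$ embeds it isometrically in $\mathbb R^T$ with the maximum norm. So $\omega(\{s,\dots,t\})=d(s,t)$ is a profile. Every member of $\Omega_\omega$ has $p$-variation at most $W$ and diameter at most $\Delta$.

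For $\eps<\Delta$, each window of an $\eps$-admissible partition $\pi$ has at most $m=1+T(\eps/W)^p$ rounds. When all norms equal $G_T/\sqrt T$, this gives
\begin{equation*}
G(\pi)=\frac{G_T}{\sqrt T}\sum_{I\in\pi}\sqrt{|I|}\geq G_T\sqrt{\frac Tm}\geq\frac{G_T}{\sqrt2}\min\big\{\sqrt T,(W/\eps)^{p/2}\big\}.
\end{equation*}
Thus $\Phi(\omega,L)\geq G_T\max\{D,F_p(W,\Delta)/\sqrt2\}$, and Theorem \ref{thm:lower} completes the proof.

\end{document}
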